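# Which Deconditional Mean Does a Task Transformed Gaussian Process Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is often not determined by its conditional mean. A method that recovers it must then choose among many deconditional means, and its error bars should reflect that choice. We determine the choice made by the task transformed Gaussian process of Hsu and Ramos (2019). Sampling noise in its learned transformation acts as a set of *phantom observations*, which report that the latent function is constant given the mediating variable. With $n$ transformation pairs, $m$ task pairs, and a Matérn kernel of smoothness $\nu$ on a $d$-dimensional mediator, they cause a phase transition at $m\asymp n^{2\nu/(2\nu+d)}$. Below the threshold, the posterior is centered at the solution of least RKHS norm and keeps its prior uncertainty in unidentified directions. At the threshold we find its limit explicitly. Above it, and in particular when $m=n$, the posterior variance vanishes everywhere, whether or not the function is identified. For smooth and sufficiently rich priors, the posterior then concentrates on the solution of least weighted $L^2$ norm, which does not depend on the prior. As a consequence, with a Gaussian prior kernel and a moving average simulator, the method is inconsistent at every nonzero function in the RKHS, although all these functions are identified within the RKHS. A spectral truncation restores the correct limit.

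## 1. Introduction

Many measurements are averages of a quantity that cannot be observed directly. The object of interest is a function $f$, the data describe $g(y)=\mathbb E[f(X)\mid Y=y]$, and the law of $X$ given $Y$ is known only through samples. Hsu and Ramos (2019) call any such $f$ a *deconditional mean* of $g$. They estimate one with the deconditional mean embedding (DME). They also show that the DME is the posterior mean of a task transformed Gaussian process (TTGP), which fixes its regularization and supplies error bars.

Averaging loses information, so deconditional means need not be unique. Which one does the TTGP return, and what do its error bars say about the others? Existing theory suggests an answer. If the conditional law were known, the posterior would tend to the prior conditioned on the conditional mean being $g$. Its center would be the solution of least norm in the reproducing kernel Hilbert space (RKHS). Meunier et al. (2024) prove convergence to this solution for a suitably regularized DME with an estimated conditional law. We show that, for the TTGP, this answer is correct only when the task dataset is polynomially smaller than the transformation dataset.

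Our first contribution is a finite-sample description of the TTGP posterior precision, valid for all bounded kernels and all designs. Besides the prior and the signal, the precision contains a weighted sum of the conditional variances $\operatorname{Var}(f(X)\mid Y=y_i)$. We bound the remainder in relative terms.

Our second contribution is the limit of the posterior in all three phases, for Matérn mediating kernels. It gives a necessary and sufficient condition on the two sample sizes for the error bars to have the correct limit. It also identifies the function selected when the condition fails, which depends on the distribution used to generate the simulations. We use these results to exhibit inconsistency in an identified, well-specified model, and to justify a repair. Proofs are collected in the appendices.

## 2. Deconditional Means

Let $k$ and $\ell$ be bounded measurable kernels on $\mathcal X$ and $\mathcal Y=[0,1]^d$, with separable RKHSs $\mathcal H_k,\mathcal H_\ell$ and features $\phi(x)=k(x,\cdot)$, $\psi(y)=\ell(y,\cdot)$. The symbol $\top$ denotes both inner products and adjoints. Fix a conditional law of $X$ given $Y$ and write
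$$Tf(y)=\mathbb E[f(X)\mid Y=y],\qquad \mu(y)=\mathbb E[\phi(X)\mid Y=y],\qquad V(y)=\operatorname{Cov}(\phi(X)\mid Y=y).$$
On $\mathcal H_k$, the map $T$ is the adjoint of the conditional mean operator $C_{X|Y}$, and $f^\top V(y)f=\operatorname{Var}(f(X)\mid Y=y)$.

A *weight* is a measurable function $w$ on $\mathcal Y$ that is bounded above and away from zero. We set
$$\langle f,h\rangle_w=\int \mathbb E[f(X)h(X)\mid Y=y]\,w(y)\,dy,\qquad V_w=\int V(y)w(y)\,dy.$$
The norms $\|\cdot\|_w$ are all equivalent. We write $\|\cdot\|_2$ for the case $w=1$, $L^2$ for the corresponding space, and $|\cdot|_2$ for the Lebesgue $L^2$ norm on $\mathcal Y$. For $f\in\mathcal H_k$,
$$\|f\|_w^2=f^\top V_wf+\int (Tf)^2w. \tag{2.1}$$

**Definition 2.1 (Unidentified Directions).** Let $\ker T=\{h\in\mathcal H_k:Th=0\}$, with orthogonal projection $P_0$ in $\mathcal H_k$. Let $\mathcal U=\{h\in L^2:Th=0\text{ a.e.}\}$.

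The following family contains every limit that we will encounter.

**Definition 2.2 (Selected Deconditional Means).** Let $f_\star\in\mathcal H_k$, $g=Tf_\star$, and let $w$ be a weight. For $0\le\tau<\infty$, set
$$f_\tau=\operatorname*{argmin}_{f\in f_\star+\ker T}\ \|f\|_k^2+\tau\|f\|_w^2,\qquad B_\tau=(I+\tau P_0V_wP_0)^{-1}P_0.$$
Also set
$$f_\infty=\operatorname*{argmin}_{f\in f_\star+\mathcal U}\|f\|_w,\qquad B_\infty=0.$$
In all cases, $k_\tau(x,x')=\phi(x)^\top B_\tau\phi(x')$.

The pair $(f_0,k_0)$ is the mean and covariance of $\mathcal{GP}(0,k)$ conditioned on $Tf=g$. It describes what a Bayesian would believe after learning $g$ and $T$ exactly. At the other end, $f_\infty$ is the deconditional mean with the least average conditional variance, by (2.1), and it does not involve $k$.

## 3. Task Transformed Gaussian Processes

The *transformation dataset* $\{x_i,y_i\}_{i=1}^n$ is iid, with $y_i$ of density $q$ and $x_i$ drawn from the conditional law. The *task dataset* $\{\tilde y_j,\tilde z_j\}_{j=1}^m$ is iid and independent of it, with $\tilde y_j$ of density $p$ and
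$$\tilde z_j=g(\tilde y_j)+e_j,\qquad g=Tf_\star,\qquad \mathbb E[e_j\mid\tilde y_j]=0,\qquad \mathbb E[e_j^2\mid \tilde y_j]\le\sigma_0^2.$$
Let $\Phi,\Psi,\tilde\Psi$ have columns $\phi(x_i),\psi(y_i),\psi(\tilde y_j)$. Put $K=\Phi^\top\Phi$, $L=\Psi^\top\Psi$ and $\tilde L=\Psi^\top\tilde\Psi$. Hyperparameters are fixed. By rescaling the targets and kernels, we take the noise variance of the model to be one.

**Definition 3.1 (TTGP; Hsu and Ramos, 2019).** The prior is $f\sim\mathcal{GP}(0,k)$. The likelihood is $\mathcal N(\tilde{\mathbf z};A^\top\mathbf f,\Sigma)$, where $\mathbf f=(f(x_i))_{i=1}^n$ and $A=(L+I)^{-1}\tilde L$. The *full* variant uses $\Sigma=\tilde\Psi^\top\tilde\Psi+I-\tilde L^\top(L+I)^{-1}\tilde L$, and the *MAP* variant uses $\Sigma=I$.

Let $F=\Sigma^{-1/2}A^\top\Phi^\top$. The posterior precision, mean and covariance are
$$\hat\Lambda=I+F^\top F,\qquad \bar f=\hat\Lambda^{-1}F^\top\Sigma^{-1/2}\tilde{\mathbf z},\qquad \bar k(x,x')=\phi(x)^\top\hat\Lambda^{-1}\phi(x').$$
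Kernel amplitudes are arbitrary, so the MAP variant covers every DME estimator with regularization $\lambda\propto1/n$ and $\epsilon\propto1/m$. Our theorems hold for both variants.

## 4. Phantom Observations

In this section $\mathbf y$ and $\tilde{\mathbf y}$ are arbitrary and fixed, and the $x_i$ are drawn independently given the $y_i$. Let $b_i$ be the $i$-th column of $\Sigma^{-1/2}A^\top$, and let $\xi_i=\phi(x_i)-\mu(y_i)$. Then
$$F=D+\Xi,\qquad D=\sum_ib_i\mu(y_i)^\top,\qquad \Xi=\sum_ib_i\xi_i^\top.$$
The likelihood treats the noise $\Xi$ as part of the measurement device.

**Definition 4.1 (Phantom Observations).** Let $W=A\Sigma^{-1}A^\top$, so that $W_{ij}=b_i^\top b_j$. The *phantom weights* are the $W_{ii}$, and the *phantom precision* is $\hat V=\sum_iW_{ii}V(y_i)$.

The term $W_{ii}V(y_i)$ is the average precision gained by observing $f(X)-Tf(y_i)$ with noise variance $1/W_{ii}$, where $X$ is drawn given $y_i$. The data contain no such observation. In the full variant, $W_{ii}$ has a simple meaning: it is the drop in the posterior variance of $g(y_i)$, in ordinary Gaussian process regression with kernel $\ell$, when the inputs $\tilde{\mathbf y}$ are added to $\mathbf y$.

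**Lemma 4.1.** *Let $G=\Psi\Psi^\top$, $\tilde G=\tilde\Psi\tilde\Psi^\top$, $R=(I+G)^{-1}$ and $R'=(I+G+\tilde G)^{-1}$. Then $A=\Psi^\top R\tilde\Psi$. In the MAP variant, $W=\Psi^\top R\tilde GR\Psi$. In the full variant, $\Sigma=I+\tilde\Psi^\top R\tilde\Psi$ and $W=\Psi^\top(R-R')\Psi$.*

**Theorem 4.2.** *The expected posterior precision is $\Lambda=I+D^\top D+\hat V$. Let $\bar v=\sup_x\phi(x)^\top\Lambda^{-1}\phi(x)$ and $\mathrm{df}=\operatorname{tr}(I-\Lambda^{-1})$. Then, for every fixed $f\in\mathcal H_k$,*
$$\mathbb E\big\|\Lambda^{-1/2}\hat\Lambda\Lambda^{-1/2}-I\big\|_{HS}^2\le24\,\bar v\,\|W\|\,\mathrm{df}, \tag{4.1}$$
$$\mathbb E\big\|\Lambda^{-1/2}(F^\top\Xi-\hat V)f\big\|_k^2\le12\,\|f\|_\infty^2\|W\|\,\mathrm{df}. \tag{4.2}$$

Because (4.1) is a relative bound, it controls posterior variances in identified and unidentified directions at once, although these have different orders. The bound (4.2) will control the posterior mean.

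## 5. The Selected Deconditional Mean

**Assumption 5.1.** The densities $p,q$ are continuous and positive on $\mathcal Y$. The kernel $\ell$ is Matérn with smoothness $\nu\ge1/2$. The operator $T:\mathcal H_k\to\mathcal H_\ell$ is Hilbert–Schmidt. The only $f\in\mathcal H_k$ with $\|f\|_2=0$ is zero.

The Hilbert–Schmidt condition is the usual way of saying that the conditional mean embedding is well specified. Define
$$\alpha=\frac d{2\nu+d},\qquad t=\frac m{n^{1-\alpha}},\qquad c_\ell=\lim_{n\to\infty}\frac{n^{1-\alpha}}{(2\pi)^d}\int\frac{\hat\ell(\omega)}{1+n\hat\ell(\omega)}\,d\omega\in(0,\infty),$$
where $\hat\ell$ is the Fourier transform of $\ell$. The number $t$ measures the total phantom weight. When $m/n\to\kappa<\infty$, this weight is spread over $\mathcal Y$ according to
$$w=\begin{cases}c_\ell(1-\alpha)\,p\,q^{\alpha-1}&\text{in the MAP variant, or if }\kappa=0,\\[2pt] c_\ell\,\kappa^{-1}q\,\big[q^{\alpha-1}-(q+\kappa p)^{\alpha-1}\big]&\text{in the full variant with }\kappa>0.\end{cases} \tag{5.1}$$

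The next assumption is used only in part (3) of the theorem.

**Assumption 5.2.**

(i) For some $\gamma\in(\frac1{1+\alpha},1]$ and $C<\infty$, every $f\in\mathcal H_k$ and $u\ge1$ satisfy $\|f\|_\infty^2\le Cu^{-\gamma}(\|f\|_k^2+u\|f\|_2^2)$.

(ii) Every $h\in\mathcal U$ is the $L^2$ limit of some $h_n\in\mathcal H_k$ with $\|h_n\|_k^2+m|Th_n|_2^2=o(t)$.

Part (i) is an embedding condition of the kind used by Fischer and Steinwart (2020). It holds for sufficiently smooth Matérn kernels on a cube where the density of $X$ is bounded below. Part (ii) says that the prior does not exclude any unidentified direction. When $t\to\infty$, it holds whenever $\ker T$ is dense in $\mathcal U$. It can also hold when $\ker T=\{0\}\neq\mathcal U$, as Section 7.1 shows.

**Theorem 5.1 (Selection).** *Let Assumption 5.1 hold. Let $m,n\to\infty$ with $m/n\to\kappa<\infty$ and $t\to\tau\in[0,\infty]$, and take $w$ from (5.1). Limits are in probability unless stated otherwise.*

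**(1)** *For all $x,x'$, we have $\bar k(x,x')\to k_\tau(x,x')$. When $\tau=\infty$, this holds without any condition on $m/n$.*

**(2)** *Let $\tau<\infty$. Then $\mathbb E[\bar f\mid\mathbf x,\mathbf y,\tilde{\mathbf y}]\to f_\tau$ in $\mathcal H_k$. If $\tau=0$, then $\|\bar f-f_0\|_2\to0$. If the $e_j$ are standard normal and independent of the inputs, the finite-dimensional distributions of $\bar f$ converge to those of a Gaussian process with mean $f_\tau$ and covariance $\phi(x)^\top(B_\tau-B_\tau^2)\phi(x')$.*

**(3)** *Let $\tau=\infty$ and let Assumption 5.2 hold. Then $\|\bar f-f_\infty\|_2\to0$, and for every $h\in\mathcal U$,*
$$t\cdot\operatorname{Var}\big(\langle f,h\rangle_w\mid\text{data}\big)\to\|h\|_w^2. \tag{5.2}$$

The three phases are as follows.

| Task sample size | Selected function | Posterior variance in unidentified directions |
|---|---|---|
| $m\ll n^{1-\alpha}$ | least $\lVert f\rVert_k$ | that of the conditioned prior |
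| $m\sim\tau n^{1-\alpha}$ | least $\lVert f\rVert_k^2+\tau\lVert f\rVert_w^2$, plus noise | reduced but positive |
| $m\gg n^{1-\alpha}$ | least $\lVert f\rVert_w$ | of order $n^{1-\alpha}/m$ |

The data have the same law under $f_\star$ and $f_\star+h$ for every $h\in\mathcal U$. Nevertheless, by (5.2), the TTGP is as certain about $\langle f,h\rangle_w$ as it would be after order $t$ direct measurements of $f$. By (1) and (3), its $L^2$ credible balls around $\bar f$ have coverage tending to zero unless $f_\star=f_\infty$. If instead $\mathcal U=\{0\}$, then (3) is a consistency theorem, valid for $m=n$ and with no source condition beyond $f_\star\in\mathcal H_k$.

**Corollary 5.2.** *Let Assumption 5.1 hold, let $\ker T\ne\{0\}$, and let $m,n\to\infty$. Then $\bar k\to k_0$ pointwise in probability if and only if $m=o(n^{2\nu/(2\nu+d)})$.*

The conditional mean operator does not depend on $q$, which is why Hsu and Ramos allow simulations from any proposal. The selected function does depend on $q$, through (5.1), when $\tau>0$.

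## 6. Related Work

Chau et al. (2021) derive the posterior for known $T$ and obtain the MAP variant by plugging in an estimate. They prove rates for a reconstruction risk when $\mathcal H_\ell$ is finite dimensional. Zhang et al. (2026) apply the same construction to causal inference under identification assumptions. The DME coincides with kernel instrumental variable regression (Singh et al., 2019).

The closest result to ours is that of Meunier et al. (2024). Without assuming identification, they prove convergence to $f_0$ at optimal rates, under sufficient conditions on the regularization and the two sample sizes. Babii and Florens (2017) also prove convergence to the solution of least penalty norm. In their limit theorems, the product of sample size and regularization diverges, and operator noise appears as a lower order degenerate U-statistic. The TTGP keeps that product fixed. Theorem 5.1 locates the exact boundary of convergence to $(f_0,k_0)$ under this tuning, and finds the limits at and beyond the boundary.

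The underlying mechanism is classical in finite dimensions. Noise in regressors acts as a quadratic penalty (Bishop, 1995). Two-stage least squares is biased when instruments are many or irrelevant (Phillips, 1989; Bekker, 1994), and its split-sample version shrinks toward zero (Angrist and Krueger, 1995). Superfluous instruments can also distort Bayesian posteriors (Kleibergen and Zivot, 2003). Van der Laan et al. (2025) study many-instrument bias in a nonparametric model. Our contribution is to show that the TTGP creates this effect through its own tuning, for one fixed data distribution, and to determine the resulting posterior. Formula (5.1) builds on the leverage asymptotics of Pauwels et al. (2018).

## 7. Applications

### 7.1 Inconsistency in an Identified Model

Let $d=1$, $\mathcal X=[0,2]$, and let $X$ be uniform on $[y,y+1]$ given $Y=y$. Thus $g$ is a moving average of $f$. Let $k$ be any Gaussian kernel, and let $p,q,\ell$ be as in Assumption 5.1.

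**Corollary 7.1.** *In this model, $T$ is injective on $\mathcal H_k$. Let $f_\star\in\mathcal H_k$ and $m,n\to\infty$.*

**(1)** *The posterior computed with the exact $T$ concentrates at $f_\star$ in $L^2$. So does the TTGP posterior if $m=o(n^{1-\alpha})$.*

**(2)** *Suppose that $m/n\to\kappa<\infty$ and $m\ge n^{1-\alpha+\eta}$ for some $\eta>0$. Let $\Omega(x)=\int_0^xw\big/\int_0^1w$ and $\bar g=\int_0^1g\,d\Omega$. Then the TTGP posterior concentrates in $L^2$ at the function given, for $x\in[0,1]$, by*
$$f_\infty(x)=\bar g-(1-\Omega(x))\,g'(x),\qquad f_\infty(1+x)=\bar g+\Omega(x)\,g'(x).$$

**(3)** *If $p$ and $q$ are uniform, then $f_\infty\ne f_\star$ for every nonzero $f_\star\in\mathcal H_k$.*

With uniform inputs and $m=n$, the TTGP is therefore inconsistent at every nonzero function in its own RKHS. It becomes consistent if most of the task data are discarded.

### 7.2 Downscaling

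Suppose that $Y=r(X)$ is a coarse description of a fine input $X$. Then $g\circ r$ is a deconditional mean of $g$, and $\langle g\circ r,h\rangle_w=\int g\,(Th)\,w=0$ for all $h\in\mathcal U$. Hence $f_\infty=g\circ r$. Under the conditions of Theorem 5.1 (3), the TTGP returns the coarse field with vanishing error bars, whatever fine structure the prior suggests.

### 7.3 Restoring the Uncertainty

The total phantom weight $\operatorname{tr}W$ can be computed from the inputs. This suggests discarding directions in which the precision is comparable to it. Thresholding a noisy operator is a standard device in inverse problems (Hoffmann and Reiss, 2008).

**Definition 7.1 (Truncated TTGP).** Let $\varrho=\sqrt{m(1+\operatorname{tr}W)}$, and let $\Pi$ project onto the eigenspaces of $F^\top F$ with eigenvalue above $\varrho$. The truncated TTGP uses $F\Pi$ in place of $F$.

This requires one eigendecomposition of $\Sigma^{-1/2}A^\top KA\Sigma^{-1/2}$.

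**Theorem 7.2.** *Let Assumption 5.1 hold, and let $m,n\to\infty$ with $m/n\to\kappa<\infty$. In probability, the mean of the truncated TTGP converges to $f_0$ in $L^2$, and its covariance converges to $k_0$ pointwise.*

## 8. Conclusion

The TTGP treats noise in its learned transformation as information about the latent function. The ratio $m/n^{2\nu/(2\nu+d)}$ decides whether the prior or this noise selects the deconditional mean, and for comparable sample sizes it is the noise. Our limit theorems assume fixed hyperparameters and a Matérn mediating kernel. Theorem 4.2 also applies to Gaussian mediating kernels, but we have not determined the limit for those kernels, or for hyperparameters learned by marginal likelihood.

## References

Angrist, J. D. and Krueger, A. B. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics*, 1995.

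Babii, A. and Florens, J.-P. Is completeness necessary? Penalized estimation in non identified linear models. arXiv:1709.03473, 2017.

Bekker, P. A. Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*, 1994.

Bishop, C. M. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 1995.

Chau, S. L., Bouabid, S., and Sejdinovic, D. Deconditional downscaling with Gaussian processes. *NeurIPS*, 2021.

Fischer, S. and Steinwart, I. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR*, 2020.

Hoffmann, M. and Reiss, M. Nonlinear estimation for linear inverse problems with error in the operator. *Annals of Statistics*, 2008.

Hsu, K. and Ramos, F. Bayesian deconditional kernel mean embeddings. *ICML*, 2019.

Kleibergen, F. and Zivot, E. Bayesian and classical approaches to instrumental variable regression. *Journal of Econometrics*, 2003.

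Meunier, D., Li, Z., Christensen, T., and Gretton, A. Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653, 2024.

Oliveira, R. I. Sums of random Hermitian matrices and an inequality by Rudelson. *Electronic Communications in Probability*, 2010.

Pauwels, E., Bach, F., and Vert, J.-P. Relating leverage scores and density using regularized Christoffel functions. *NeurIPS*, 2018.

Phillips, P. C. B. Partially identified econometric models. *Econometric Theory*, 1989.

Rudelson, M. Random vectors in the isotropic position. *Journal of Functional Analysis*, 1999.

Singh, R., Sahani, M., and Gretton, A. Kernel instrumental variable regression. *NeurIPS*, 2019.

van der Laan, L., Kallus, N., and Bibaut, A. Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729, 2025.

Zhang, Y., Muandet, K., Sejdinovic, D., Fong, E., and Chau, S. L. Instrumental and proximal causal inference with Gaussian processes. *UAI*, 2026. arXiv:2603.02159.

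## A. Supporting Proofs for Section 4

**Proof of Lemma 4.1.** We have $(L+I)^{-1}\Psi^\top=\Psi^\top R$ and $R=I-\Psi(L+I)^{-1}\Psi^\top$. These give the formulas for $A$, for $\Sigma$, and for $W$ in the MAP variant. In the full variant, the Woodbury identity gives $R-R'=R\tilde\Psi\Sigma^{-1}\tilde\Psi^\top R$. ∎

**Proof of Theorem 4.2.** The $\xi_i$ are independent and centered, with covariances $V(y_i)$. Hence $\mathbb E\,\Xi=0$, $\mathbb E\,\Xi^\top\Xi=\hat V$ and $\mathbb E\hat\Lambda=\Lambda$. Put $d_1=\operatorname{tr}(\Lambda^{-1}D^\top D)$ and $d_2=\operatorname{tr}(\Lambda^{-1}\hat V)$, so that $d_1+d_2=\mathrm{df}$.

Let $\Gamma$ be a fixed operator into $\mathcal H_k$ with $\|\Gamma^\top\xi_i\|^2\le a$ for all $i$. Write $\zeta_i=\Lambda^{-1/2}\xi_i$ and $\zeta_i'=\Gamma^\top\xi_i$. Since $\|\sum_ib_ib_i^\top\|=\|W\|$, independence gives
$$\mathbb E\|\Lambda^{-1/2}D^\top\Xi\Gamma\|_{HS}^2\le a\sum_i\|\Lambda^{-1/2}D^\top b_i\|^2\le a\|W\|d_1. \tag{A.1}$$
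Next,
$$\Lambda^{-1/2}(\Xi^\top\Xi-\hat V)\Gamma=\sum_iW_{ii}\big(\zeta_i\zeta_i'^\top-\mathbb E\zeta_i\zeta_i'^\top\big)+\sum_{i<j}W_{ij}\big(\zeta_i\zeta_j'^\top+\zeta_j\zeta_i'^\top\big).$$
Distinct summands are orthogonal in mean square. Using $\sum_jW_{ij}^2\le\|W\|W_{ii}$, we get
$$\mathbb E\|\Lambda^{-1/2}(\Xi^\top\Xi-\hat V)\Gamma\|_{HS}^2\le2a\sum_{i,j}W_{ij}^2\,\mathbb E\|\zeta_i\|^2\le2a\|W\|d_2. \tag{A.2}$$

For (4.1), write $\hat\Lambda-\Lambda=D^\top\Xi+\Xi^\top D+(\Xi^\top\Xi-\hat V)$. Take $\Gamma=\Lambda^{-1/2}$ and $a=4\bar v$, and use $(2\sqrt{d_1}+\sqrt{2d_2})^2\le6\,\mathrm{df}$.

For (4.2), write $F^\top\Xi-\hat V=D^\top\Xi+(\Xi^\top\Xi-\hat V)$. Take $\Gamma:s\mapsto sf$ on $\mathbb R$ and $a=4\|f\|_\infty^2$, and use $(\sqrt{d_1}+\sqrt{2d_2})^2\le3\,\mathrm{df}$. ∎

## B. Supporting Proofs for Section 5

Throughout, Assumption 5.1 holds and $m,n\to\infty$ with $m/n\to\kappa<\infty$. Constants $c,C>0$ do not depend on $m$ or $n$. "With high probability" means with probability tending to one. For positive operators, $M\simeq M'$ means $(1-\eta)M'\preceq M\preceq(1+\eta)M'$ with $\eta=o_P(1)$. This relation passes to inverses. Let $C_\rho=\int\psi(y)\psi(y)^\top\rho(y)\,dy$.

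We use three known results.

**(K1) Sobolev interpolation.** We have $\mathcal H_\ell=H^s(\mathcal Y)$ with equivalent norms, where $s=d/(2\alpha)$, and $\|h\|_\infty\le C|h|_2^{1-\alpha}\|h\|_\ell^\alpha$. Consequently, for every weight $\rho$ and every $u\ge1$,
$$\psi(y)^\top(I+uC_\rho)^{-1}\psi(y)=\sup_{h\neq0}\frac{h(y)^2}{\|h\|_\ell^2+u\int h^2\rho}\le Cu^{\alpha-1}. \tag{B.1}$$

**(K2) Leverage asymptotics** (Pauwels et al., 2018, Corollary 1). If $\rho$ is a continuous weight and $y$ is interior to $\mathcal Y$, then
$$n^{1-\alpha}\psi(y)^\top(I+nC_\rho)^{-1}\psi(y)\to c_\ell\,\rho(y)^{\alpha-1}.$$

**(K3) Covariance concentration** (Rudelson, 1999; Oliveira, 2010). Let $\zeta_1,\dots,\zeta_N$ be iid in a separable Hilbert space, with $\|\zeta_1\|^2\le b$ and $M=N\,\mathbb E\zeta_1\zeta_1^\top$. Then
$$\mathbb E\Big\|\sum_j\zeta_j\zeta_j^\top-M\Big\|\le C\big(\sqrt{b\|M\|\log 2N}+b\log 2N\big).$$

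### B.1 The Population Weights

Let $R_\theta=(I+nC_{q+\theta p})^{-1}$ and $\omega_n(y,\theta)=n^{2-\alpha}\,\psi(y)^\top R_\theta C_pR_\theta\psi(y)$. Put $\kappa'=\kappa$ in the full variant and $\kappa'=0$ in the MAP variant. Define
$$\bar\omega_n(y)=\int_0^1\omega_n(y,u\kappa')\,du,\qquad w_n=q\,\bar\omega_n.$$

**Lemma B.1.** *We have $c\le w_n\le C$ on $\mathcal Y$, and $w_n\to w$ almost everywhere.*

*Proof.* Let $r=R_\theta\psi(y)$ and $v=r(y)=\|r\|_\ell^2+n\int r^2(q+\theta p)$. By (B.1), $v\le Cn^{\alpha-1}$. Testing the supremum in (B.1) with a smooth bump of width $n^{-\alpha/d}$ gives $v\ge cn^{\alpha-1}$. Both bounds are uniform over $y\in\mathcal Y$ and $\theta\in[0,\kappa]$.

The formula for $v$ gives $|r|_2^2\le Cv/n\le Cn^{\alpha-2}$. Also, (K1) gives $v\le C|r|_2^{1-\alpha}v^{\alpha/2}$, so $|r|_2^2\ge cv^{(2-\alpha)/(1-\alpha)}\ge cn^{\alpha-2}$. Thus $c\le\omega_n\le C$.

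On the interval $\theta>-\min(q/p)$, the function
$$v=\sup_h\Big[2h(y)-\|h\|_\ell^2-n\int h^2(q+\theta p)\Big]$$
is convex and differentiable in $\theta$, with
$$\partial_\theta(n^{1-\alpha}v)=-\omega_n(y,\theta). \tag{B.2}$$
For interior $y$, (K2) gives $n^{1-\alpha}v\to c_\ell(q+\theta p)^{\alpha-1}$ on this interval. When convex functions converge pointwise to a differentiable function on an open interval, their derivatives converge. Hence $\omega_n\to c_\ell(1-\alpha)p(q+\theta p)^{\alpha-2}$. Integrating in $u$ and multiplying by $q$ gives (5.1). ∎

### B.2 The Design and the Signal

Apply (K3) and (B.1) to the vectors $R_0^{1/2}\psi(y_i)$, $R_0^{1/2}\psi(\tilde y_j)$ and $(I+mC_p)^{-1/2}\psi(\tilde y_j)$. Since $\|R_0^{1/2}mC_pR_0^{1/2}\|\le Cm/n$, we obtain
$$R\simeq R_0,\qquad R'\simeq R_\kappa,\qquad \|R_0^{1/2}(\tilde G-mC_p)R_0^{1/2}\|=o_P(1),\qquad I+\tilde G\simeq I+mC_p. \tag{B.3}$$
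We also obtain that $\|R^{1/2}\tilde GR^{1/2}\|$ is at most $C$ with high probability and is $O_P(\delta)$, where
$$\delta=m/n+n^{\alpha-1}\log n.$$
Now $W\preceq AA^\top$, $\|\Psi^\top R^{1/2}\|\le1$, and $\sum_iA_{ij}^2\le\sup_y\psi(y)^\top R\psi(y)=O_P(n^{\alpha-1})$. Lemma 4.1 therefore gives
$$\|\Sigma-I\|=O_P(\delta),\qquad\|W\|=O_P(\delta),\qquad\operatorname{tr}W=O_P(t), \tag{B.4}$$
and $\|\Sigma\|\le C$ with high probability.

**Lemma B.2.** *Let $D_0=\Sigma^{-1/2}\tilde\Psi^\top T$ and $\beta=\alpha/(1+\alpha)$. Then $\|D-D_0\|=o_P(1)$ and $\operatorname{tr}[D^\top D(I+D^\top D)^{-1}]=O_P(m^\beta)$. With high probability,*
$$\|f\|_k^2+\|D_0f\|^2\ge c\,m\,|Tf|_2^2\qquad\text{for all }f\in\mathcal H_k. \tag{B.5}$$

*Proof.* We have $D=\Sigma^{-1/2}\tilde\Psi^\top(I-R)T$, so
$$\|D-D_0\|^2\le\|R^{1/2}\tilde GR^{1/2}\|\operatorname{tr}(T^\top RT).$$
Since $C_q$ is injective, $R_0\to0$ strongly. Since $T$ is Hilbert–Schmidt, $\operatorname{tr}(T^\top R_0T)\to0$. With (B.3), this proves the first claim.

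Let $P$ project onto the eigenspaces of $C_p$ with eigenvalue at least $1/u$. By (B.1), its rank is at most $2\operatorname{tr}[uC_p(I+uC_p)^{-1}]\le Cu^\alpha$. Split $D=D'+D''$ by inserting $P$ and $I-P$ after $\tilde\Psi^\top$. Then $D'$ has rank at most $Cu^\alpha$. Since $\Sigma\succeq I$ and $R$ is independent of $\tilde{\mathbf y}$, we have $\mathbb E\|D''\|_{HS}^2\le m\|T\|_{HS}^2/u$. By Weyl's singular value inequality, the trace in the statement is at most $\operatorname{rank}D'+\|D''\|_{HS}^2$. Take $u=m^{1/(1+\alpha)}$.

Finally, by (B.3), with high probability,
$$\frac m2\int(Tf)^2p\le\|Tf\|_\ell^2+\|\tilde\Psi^\top Tf\|^2\le\|T\|^2\|f\|_k^2+\|\Sigma\|\,\|D_0f\|^2.$$
This gives (B.5). ∎

### B.3 The Phantom Precision

In this subsection and the next, assume either that $\tau<\infty$, or that $\tau=\infty$ and Assumption 5.2 (i) holds. Define the operator $S$ by $f^\top Sf=\|f\|_k^2+t\|f\|_2^2$, and let $a=\sup_x\phi(x)^\top S^{-1}\phi(x)$. Taking $\gamma=1$ when $\tau<\infty$, in both cases we have
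$$a\le C(1+t)^{-\gamma},\qquad \beta<\tfrac12<1-\beta<\gamma\le1. \tag{B.6}$$
In particular, $a^2t\le C$.

**Lemma B.3.** $\|S^{-1/2}(\hat V-tV_{w_n})S^{-1/2}\|=o_P(1)$.

*Proof.* Let $Z(y)=S^{-1/2}V(y)S^{-1/2}$. It is positive and has trace at most $a$. The iid sum
$$\hat Z=\frac tn\sum_i\bar\omega_n(y_i)Z(y_i)$$
has mean $tS^{-1/2}V_{w_n}S^{-1/2}$, whose norm is at most $\sup w_n$. Its variance in Hilbert–Schmidt norm is at most $Ca^2t^2/n\le Ct/n\to0$. It remains to show that $\sum_iW_{ii}Z(y_i)=\hat Z+o_P(1)$. By positivity, multiplying the coefficients of $\hat Z$ by factors that are uniformly $1+o_P(1)$ changes $\hat Z$ by $o_P(1)$.

By (B.3), $R=R_0^{1/2}(I+o_P(1))R_0^{1/2}$. Together with (B.1) and $t/n=(m/n)n^{\alpha-1}$, this gives, uniformly in $y$,
$$m\,\psi(y)^\top RC_pR\psi(y)=\frac tn\big(\omega_n(y,0)+o_P(1)\big). \tag{B.7}$$

*Case $\kappa>0$.* Here $t/n\sim\kappa n^{\alpha-1}$. In the MAP variant, (B.3) lets us replace $\tilde G$ by $mC_p$ in $W_{ii}$ at a uniform cost $o_P(n^{\alpha-1})$, and then (B.7) applies. In the full variant, (B.3) and (B.2) give
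$$W_{ii}=\psi(y_i)^\top(R_0-R_\kappa)\psi(y_i)+o_P(n^{\alpha-1})=\kappa n^{\alpha-1}\big(\bar\omega_n(y_i)+o_P(1)\big).$$
Since $\bar\omega_n\ge c$, in both variants $W_{ii}=(1+o_P(1))\frac tn\bar\omega_n(y_i)$ uniformly in $i$.

*Case $\kappa=0$.* Here $\Sigma\simeq I$ by (B.4), so $W_{ii}=(1+o_P(1))\sum_jA_{ij}^2$ uniformly in $i$. Given $\mathbf y$, the operators $Z_j=\sum_iA_{ij}^2Z(y_i)$ are iid and positive, with trace at most $a\sup_y\psi(y)^\top R\psi(y)$. The conditional variance of $\sum_jZ_j$ in Hilbert–Schmidt norm is therefore
$$O_P(ma^2n^{2\alpha-2})=O_P(a^2t\,n^{\alpha-1})=o_P(1).$$
Its conditional mean is $\hat Z+o_P(1)$ by (B.7). ∎

### B.4 Reduction to a Penalized Problem

Let $Q_n=I+tV_{w_n}$ and $\Lambda_0=Q_n+D_0^\top D_0$. The functional
$$J_n(f)=f^\top Q_nf+\|D_0(f-f_\star)\|^2$$
is minimized at $\check f=f_\star-\Lambda_0^{-1}Q_nf_\star$. Split $\bar f=\bar f_{\rm s}+\bar f_{\rm e}$, where
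$$\bar f_{\rm s}=\hat\Lambda^{-1}F^\top D_0f_\star,\qquad \bar f_{\rm e}=\hat\Lambda^{-1}F^\top\Sigma^{-1/2}\mathbf e.$$
Given $(\mathbf x,\mathbf y,\tilde{\mathbf y})$, the term $\bar f_{\rm e}$ is centered. Since $\Sigma\succeq I$, its conditional covariance satisfies
$$\operatorname{Cov}(\bar f_{\rm e})\preceq\sigma_0^2(\hat\Lambda^{-1}-\hat\Lambda^{-2}). \tag{B.8}$$

**Lemma B.4.** *We have $\hat\Lambda\simeq\Lambda_0$ and $\|\bar f_{\rm s}-\check f\|_k^2+t\|\bar f_{\rm s}-\check f\|_2^2=o_P(1+t)$.*

*Proof.* By (2.1), (B.5), $w_n\ge c$ and $t\le m$, we have $\Lambda_0\succeq cS$ with high probability. Lemma B.2 gives $I+D^\top D\simeq I+D_0^\top D_0$, so Lemma B.3 gives $\Lambda\simeq\Lambda_0$. It follows that $\bar v=O_P(a)$ and
$$\mathrm{df}\le\operatorname{tr}[D^\top D(I+D^\top D)^{-1}]+\bar v\operatorname{tr}W=O_P(m^\beta+at).$$

We claim that $\|W\|\,\mathrm{df}=o_P((1+t)^\gamma)$. By (B.4), it suffices to bound $\delta(m^\beta+at)$. Using $m\le Cn$, $t\le Cn^\alpha$ and $\alpha-\beta=\alpha\beta$, its three terms satisfy
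$$\frac mn\,m^\beta\le Ct\,n^{-\alpha\beta}\le Ct^\gamma n^{\alpha(1-\gamma-\beta)},$$
$$n^{\alpha-1}(\log n)\,m^\beta=t^\beta n^{-(1-\alpha)(1-\beta)}\log n,$$
$$\delta at\le C\delta(1+t)^{1-\gamma}.$$
The first two are $o((1+t)^\gamma)$ by (B.6). So is the third, since either $t\to\infty$ with $\delta$ bounded, or $t$ is bounded and $\delta\to0$. This proves the claim.

Apply Theorem 4.2 conditionally on $(\mathbf y,\tilde{\mathbf y})$. By (4.1) and (B.6), $\hat\Lambda\simeq\Lambda\simeq\Lambda_0$. Substituting $D_0=F-\Xi-(D-D_0)$ gives $\bar f_{\rm s}=f_\star-\hat\Lambda^{-1}(Q_nf_\star+r)$, where
$$r=(F^\top\Xi-\hat V)f_\star+(\hat V-tV_{w_n})f_\star+F^\top(D-D_0)f_\star.$$
After multiplication by $\Lambda_0^{-1/2}$, each term has norm $o_P(\sqrt{1+t})$. For the first, use (4.2) and the claim. For the second, use Lemma B.3 and $f_\star^\top Sf_\star\le C(1+t)$. For the third, use $\|\hat\Lambda^{-1/2}F^\top\|\le1$ and Lemma B.2.

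Moreover, $\|\Lambda_0^{-1/2}Q_nf_\star\|_k^2\le f_\star^\top Q_nf_\star\le C(1+t)$. Since $\hat\Lambda\simeq\Lambda_0$, we get $\|\Lambda_0^{1/2}(\bar f_{\rm s}-\check f)\|_k^2=o_P(1+t)$. The lemma follows from $\Lambda_0\succeq cS$. ∎

The last lemma is deterministic. We apply it to random operators by passing to subsequences along which its hypotheses eventually hold almost surely.

**Lemma B.5.** *Let $Q_n\succeq I$ converge in norm to $Q$. Let $M_n\succeq0$ vanish on $\ker T$ and satisfy $\|f\|_k^2+f^\top M_nf\ge c_n|Tf|_2^2$ for all $f$, where $c_n\to\infty$. Then $(Q_n+M_n)^{-1}\to(P_0Q|_{\ker T})^{-1}P_0$ strongly.*

*Proof.* Fix $f$ and let $u_n=(Q_n+M_n)^{-1}f$. Then $\|u_n\|_k\le\|f\|_k$ and $u_n^\top(Q_n+M_n)u_n=u_n^\top f\le\|f\|_k^2$. So $|Tu_n|_2\to0$, and every weak limit point $u$ lies in $\ker T$. For $h\in\ker T$ we have $h^\top Q_nu_n=h^\top f$, hence $h^\top Qu=h^\top f$. This identifies $u$ as the stated limit. Finally, $\limsup u_n^\top Qu_n\le u^\top f=u^\top Qu$, so the convergence is strong. ∎

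### B.5 Proof of Theorem 5.1

**Parts (1) and (2) for $\tau<\infty$.** By Lemma B.1, $Q_n\to Q=I+\tau V_w$ in norm. Lemma B.5, with $M_n=D_0^\top D_0$ and (B.5), gives $\Lambda_0^{-1}\to B_\tau$ strongly. By Lemma B.4, the same holds for $\hat\Lambda^{-1}$, which proves (1).

The same lemmas give $\bar f_{\rm s}\to f_\star-B_\tau Qf_\star$ in $\mathcal H_k$. This limit minimizes $f^\top Qf$ over $f_\star+\ker T$, so it equals $f_\tau$ by (2.1).

If $\tau=0$, then $B_0^2=B_0$. So (B.8) and dominated convergence give $\|\bar f_{\rm e}\|_2\to0$.

For standard normal errors, $\bar f_{\rm e}$ is conditionally Gaussian with covariance $\hat\Lambda^{-1}F^\top\Sigma^{-1}F\hat\Lambda^{-1}$. Since $\tau<\infty$ forces $\kappa=0$, we have $\Sigma\simeq I$. The covariance therefore converges strongly to $B_\tau-B_\tau^2$, which completes (2).

**Part (1) for $\tau=\infty$.** Fix $\tau'\in(0,\infty)$ and keep only the first $\lfloor\tau'n^{1-\alpha}\rfloor$ task pairs. This replaces $A$ by some of its columns and $\Sigma$ by the corresponding principal submatrix. Since
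$$\|Ff\|^2=\sup_{u\in\mathbb R^m}\big[2u^\top A^\top\Phi^\top f-u^\top\Sigma u\big],$$
the precision can only decrease. By the finite case, $\bar k(x,x)\le k_{\tau'}(x,x)+o_P(1)$.

For nonzero $h\in\ker T$, we have $h^\top V_wh=\|h\|_w^2>0$. Hence $B_{\tau'}\to0$ strongly as $\tau'\to\infty$. Thus $\bar k(x,x)\to0$, and Cauchy–Schwarz handles $x\ne x'$. This argument uses neither Assumption 5.2 nor a bound on $m/n$.

**Part (3), the mean.** By (1), (B.8) and dominated convergence, $\|\bar f_{\rm e}\|_2\to0$. By Lemma B.4, it suffices to show that $\check f\to f_\infty$ in $L^2$.

Take $h_n$ from Assumption 5.2 (ii) for $h=f_\infty-f_\star$. Then $\mathbb E\|D_0h_n\|^2\le Cm|Th_n|_2^2=o(t)$. By (2.1) and Lemma B.1,
$$\frac{J_n(\check f)}t\le\frac{J_n(f_\star+h_n)}t=\|f_\infty\|_w^2-\int g^2w+o_P(1).$$
In particular $J_n(\check f)=O_P(t)$, so (B.5) gives $|T\check f-g|_2^2=O_P(t/m)=o_P(1)$. Using (2.1) again,
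$$\|\check f\|_{w_n}^2\le\|f_\infty\|_w^2+o_P(1).$$

From any subsequence, extract a further one along which these two $o_P(1)$ terms vanish almost surely. Along it, $\check f$ is bounded in $L^2$. Every weak limit point $f'$ satisfies $Tf'=g$, so $f'-f_\infty\in\mathcal U$. Since $f_\infty$ is $w$-orthogonal to $\mathcal U$, it follows that $\langle\check f,f_\infty\rangle_w\to\|f_\infty\|_w^2$. Cauchy–Schwarz and dominated convergence let us replace $w$ by $w_n$ in this inner product. Therefore
$$\|\check f-f_\infty\|_{w_n}^2=\|\check f\|_{w_n}^2-2\langle\check f,f_\infty\rangle_{w_n}+\|f_\infty\|_{w_n}^2\to0.$$
Since $w_n\ge c$, the claim follows.

**Part (3), the variance.** The posterior variance of $\langle f,h\rangle_w$ is $\sup_{f\in\mathcal H_k}[2\langle f,h\rangle_w-f^\top\hat\Lambda f]$. By Lemma B.4, the left side of (5.2) equals
$$(1+o_P(1))\sup_{f\in\mathcal H_k}\big[2\langle f,h\rangle_w-t^{-1}f^\top\Lambda_0f\big].$$
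Taking $f=h_n$ from Assumption 5.2 (ii) shows that the supremum is at least $\|h\|_w^2-o_P(1)$. Since $m/t\to\infty$, (B.5) and (2.1) give $f^\top\Lambda_0f\ge t\|f\|_{w_n}^2$ for all $f$, with high probability. Completing the square then bounds the supremum by $\|h\|_{w^2/w_n}^2$, which tends to $\|h\|_w^2$. ∎

**Proof of Corollary 5.2.** If $t\to0$, apply Theorem 5.1 (1). Otherwise $t\to\tau\in(0,\infty]$ along a subsequence, and $\bar k\to k_\tau$ along it. Since $P_0V_wP_0$ is injective on $\ker T\ne\{0\}$, we have $B_\tau\ne P_0$. The features span a dense subspace, so $k_\tau\ne k_0$. ∎

## C. Supporting Proofs for Section 7

**Proof of Corollary 7.1.** Let $b$ be the length scale of $k$ and put $s=x/b$. Up to a common constant, the functions $\varepsilon_j=e^{-s^2/2}s^j/\sqrt{j!}$ form an orthonormal basis of $\mathcal H_k$. Every element of $\mathcal H_k$ extends to a real analytic function on $\mathbb R$ that vanishes at infinity.

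*Identification and Assumption 5.1.* Differentiating $Th$ shows that $\mathcal U$ consists of the functions with $h(x+1)=h(x)$ for almost all $x\in[0,1]$ and $\int_0^1h=0$. Such a function in $\mathcal H_k$ is periodic on $\mathbb R$ by analyticity, and hence zero. For each integer $r$, we have $\|\varepsilon_j\|_{C^r[0,2]}\le C_r^{j+1}/\sqrt{j!}$. So $\sum_j\|T\varepsilon_j\|_\ell^2<\infty$, and $T$ is Hilbert–Schmidt. The last condition of Assumption 5.1 follows from continuity.

*Assumption 5.2 (i).* Given $u\ge1$, truncate the expansion of $f$ at degree $J=1+\lceil\log u\rceil$. This writes $f$ as $e^{-s^2/2}\pi(s)$, with $\pi$ a polynomial of degree at most $J$, plus a remainder bounded on $[0,2]$ by $\|f\|_kC^J/\sqrt{J!}\le C\|f\|_k/u$. By Markov's polynomial inequality, $|\pi|$ is at least half its maximum on a subinterval of length $cJ^{-2}$. The measure defining $\|\cdot\|_2$ has density $\min(x,2-x)$, so this subinterval has mass at least $cJ^{-4}$. Hence
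$$\|f\|_\infty^2\le CJ^4\big(\|f\|_2^2+u^{-2}\|f\|_k^2\big),$$
and (i) holds for every $\gamma<1$.

*Assumption 5.2 (ii) when $t\ge n^\eta$.* The functions $h\in\mathcal U$ that admit the required approximation form a subspace, which is closed by a diagonal argument. It therefore suffices to treat $h(x)=\sin 2\pi rx$ and $h(x)=\cos2\pi rx$ for integers $r\ge1$.

As a function of $s$, the product $he^{s^2/2}$ is entire and bounded by $e^{|s|^2/2+C|s|}$. Cauchy's estimate on $|s|=\sqrt j$ and Stirling's formula give $h=\sum_ja_j\varepsilon_j$ with $|a_j|\le Ce^{C\sqrt j}$. Let $h_n$ be the truncation at $J=\lceil\log n\rceil$. Then $\|h_n\|_k^2\le n^{o(1)}=o(t)$. Also $\|h-h_n\|_\infty\le C^J/\sqrt{J!}$, which is smaller than every power of $1/n$. Since $Th=0$, we get $m|Th_n|_2^2\to0$.

*Part (1).* Here $f_0=f_\star$ and $k_0=0$, so the statement about the TTGP follows from Theorem 5.1. The posterior with the exact $T$ corresponds to $\Sigma=I$ and $F=D_0$. Lemma B.5, with $Q_n=I$ and (B.5), shows that its covariance operator tends to zero strongly. Its mean has conditional bias $-(I+D_0^\top D_0)^{-1}f_\star\to0$, and (B.8) controls its noise term.

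*Part (2).* By Theorem 5.1 (1) and (3), the posterior concentrates at $f_\infty$. Let $f$ be the function displayed in the corollary. Then $f(1+x)-f(x)=g'(x)$, and integration by parts gives $\int_0^1f=g(0)$. So $Tf=g$.

The measure defining $\|\cdot\|_w$ has density proportional to $\Omega(x)$ at $x$ and to $1-\Omega(x)$ at $1+x$, for $x\in[0,1]$. Moreover,
$$\Omega(x)f(x)+(1-\Omega(x))f(1+x)=\bar g. \tag{C.1}$$
So $f$ is $w$-orthogonal to $\mathcal U$, and $f=f_\infty$.

*Part (3).* Now $\Omega(x)=x$. If $f_\star=f_\infty$, then (C.1) and analyticity give $xf_\star(x)+(1-x)f_\star(1+x)=\bar g$ on all of $\mathbb R$. Thus $(f_\star(x)-\bar g)/(x-1)$ has period one on $(1,\infty)$. It tends to zero at infinity, so it vanishes. Hence $f_\star$ is constant, and therefore zero. ∎

**Proof of Theorem 7.2.** By (B.4), $\operatorname{tr}W=o_P(m)$. So $\varrho\to\infty$, $m/\varrho\to\infty$ and $\operatorname{tr}W/\varrho\to0$ in probability. Given $(\mathbf y,\tilde{\mathbf y})$, we have $\mathbb E\|\Xi\|_{HS}^2=\operatorname{tr}\hat V\le C\operatorname{tr}W$. With Lemma B.2, this gives
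$$\|F-D_0\|=o_P(\sqrt\varrho). \tag{C.2}$$
Hence $H_n:=(I+F^\top F/\varrho)^{-1}\simeq(I+D_0^\top D_0/\varrho)^{-1}$. Lemma B.5, with $Q_n=I$ and $c_n=cm/\varrho$, shows that $H_n\to P_0$ strongly.

The operator $I-\Pi$ is the spectral projection of $H_n$ for $[1/2,1]$. On $[0,1]$ we have $|\mathbf 1\{s\ge1/2\}-s|\le2s(1-s)$, and $H_n-H_n^2\to0$ strongly. Therefore $I-\Pi\to P_0$ strongly.

The truncated covariance operator is $I-\Pi+\Pi\hat\Lambda^{-1}$, and $\|\Pi\hat\Lambda^{-1}\|\le1/\varrho$. It thus converges strongly to $P_0$. The truncated mean is $\Pi\bar f_{\rm s}+\Pi\bar f_{\rm e}$, where
$$\Pi\bar f_{\rm s}=\Pi f_\star-\Pi\hat\Lambda^{-1}f_\star-\Pi\hat\Lambda^{-1}F^\top(F-D_0)f_\star.$$
Since $\|\Pi\hat\Lambda^{-1}F^\top\|\le\varrho^{-1/2}$, (C.2) gives $\Pi\bar f_{\rm s}\to(I-P_0)f_\star=f_0$ in $\mathcal H_k$. By (B.8), the conditional covariance of $\Pi\bar f_{\rm e}$ has norm at most $\sigma_0^2/\varrho$. Since $k$ is bounded, $\|\Pi\bar f_{\rm e}\|_2\to0$. ∎
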